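# A Sharp Logarithmic Bound on the Average Error of Sensitivity Analysis for Strongly Monotone Variational Inequalities Defined on Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivatives of equilibria are used to forecast the effect of finite changes in the data. We determine how accurate these forecasts are on average. We consider a strongly monotone variational inequality in n variables whose constant term is uniformly distributed on a cube of side σ. The feasible polyhedron is described by N inequalities, possibly with auxiliary variables. For affine mappings and steps up to δ < σ, the normalized mean square error of the forecast, averaged over directions, is O((1 + N/n)/ln(σ/δ)). The constant is absolute, and the step may cross any number of breakpoints. The bound is sharp when it is below one and N is at least of order max{n, ln(σ/δ)}. For mappings with Lipschitz Jacobians it holds with σ replaced by a smaller scale. For traffic equilibria with affine, strongly monotone costs, m links and k origins, the bound becomes O(min{k, ln² m}/ln(σ/δ)). The logarithmic rate is attained with three origins.

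**Key words.** Sensitivity Analysis, Variational Inequalities, Traffic Equilibrium, Finite Perturbation, Entropy.

## 1. Introduction

This paper concerns the accuracy of sensitivity analysis for variational inequalities on polyhedral sets. Qiu and Magnanti [1987] gave three reasons for conducting such an analysis: to assess measurement errors, to predict changes in an equilibrium, and to guide design. In each case the change in the data is finite, while the quantity computed is a derivative. We ask how small the change must be for the derivative to describe it.

The derivative itself is well understood. Building on the work of Robinson [1980] and others, Qiu and Magnanti showed that it solves a linear variational inequality. Their result covers polyhedra described through auxiliary variables, such as path flows, that are not unique at equilibrium. Dontchev and Rockafellar [1996] characterized Lipschitz stability on polyhedral sets. Tobin and Friesz [1988], Patriksson [2004] and Lu [2008] developed the theory for traffic equilibria. These results are local, and the neighborhood on which they apply depends on the instance.

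The usual way to justify a finite step is to show that it leaves the binding constraints unchanged. In the worst case this range is very short, since even a traffic equilibrium can have exponentially many breakpoints along a line (Klimm and Warode [2019]). Randomness helps in special models. Li and Singer [2018] bounded the number of breakpoints of the Lasso when its matrix is randomly perturbed, and Friedlander [2026] studied stability radii for random linear objectives on 0/1 polytopes. However, a small error in every coefficient of a large model changes many binding constraints, even on the nonnegative orthant. The range obtained by this approach must therefore shrink as the model grows. General theorems on Lipschitz functions (Hytönen and Naor [2019]) do not fill the gap. They provide some affine approximation at some scale, but its slope need not be the derivative.

We prove a bound that allows the binding constraints to change. Suppose that the mapping is affine and strongly monotone, and that its constant term is drawn from a cube of side σ. If the polyhedron lies in Rⁿ and has K faces, the normalized mean square error for steps up to δ, averaged over directions, is at most an absolute constant times

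$$\frac{1+(\ln K)/n}{\ln(\sigma/\delta)}.$$

The constraints are neither perturbed nor assumed to be well conditioned or nondegenerate. When there are O(n) inequalities, a given average accuracy is thus achieved at a step size that does not depend on n. The rate is slow, but it cannot be improved. Individual directions can be forecast badly, but a subspace of small codimension avoids all of them. To our knowledge, no bound that is uniform in the coefficients of the constraints has been given before.

The proof measures how far a perturbed data vector lies from the region on which the derivative is exact. This distance is controlled by the rate at which Gaussian noise increases entropy, and the total increase is controlled by ln K. The tools are classical: Tweedie's formula, de Bruijn's identity and Talagrand's transportation inequality. Comparing estimation error with entropy across scales is familiar in information theory (Wu and Verdú [2011]). The closest geometric precedent is the theorem of Ben-Tal and Nemirovski [2001] that approximating an n-dimensional ball to accuracy ε takes on the order of n ln(1/ε) inequalities. Our examples use their idea of imitating a curved set with few inequalities.

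Section 2 defines the error and shows how large it can be. Section 3 proves the upper bounds, first for affine and then for nonlinear mappings. Section 4 applies them to traffic equilibria, and Section 5 constructs a network that attains the logarithmic rate.

## 2. Formulation

We consider the problem

VI(q): find x ∈ P satisfying (F(x) + q)ᵀ(y − x) ≥ 0 for any y ∈ P.

Here P ⊆ Rⁿ is a nonempty polyhedron of the form

P = { x | Ax + Bz ≥ b, A′x + B′z = b′ for some z }.

Let N be the number of inequalities and K the number of nonempty faces of P. Every face of P is the image of a face of the polyhedron in the variables (x, z). Hence K ≤ 2^N.

Norms are Euclidean, 1_a is the a-th unit vector, and Π_D is the projection onto a closed convex set D. The vector G is standard Gaussian in Rⁿ and independent of everything else. The letters C and c, used as constants, are positive and absolute, and may change from line to line.

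**Assumption 2.1.** (Monotonicity condition) F is continuously differentiable near P, and for some α > 0,

(F(x) − F(y))ᵀ(x − y) ≥ α‖x − y‖² for any x, y ∈ P.

**Assumption 2.2.** (Data condition) The vector q is uniformly distributed on a cube U of side σ. The position of U is arbitrary.

Under Assumption 2.1, VI(q) has a unique solution x(q), and x(·) is Lipschitz continuous with constant 1/α. By Qiu and Magnanti [1987, Corollary 3.2.1 and Theorem 4.1.1], it has a directional derivative d(q, h) in every direction h.

**Definition 2.1.** The *forecast error* at q in the direction h, for steps up to δ, is

$$\mathrm{err}_\delta(q,h)=\alpha\,\sup_{0<s\le\delta}\left\|\frac{x(q+sh)-x(q)}{s}-d(q,h)\right\|.$$

The factor α measures the error against the largest possible response. We always have err_δ(q, h) ≤ 2‖h‖.

Two averages are of interest. The quantity (1/n) Σ_a err_δ(q, 1_a)² describes a change in one coefficient. The quantity (1/n) E_G err_δ(q, G)² describes simultaneous errors of size δ in all coefficients. Unless stated otherwise, 0 < δ < σ and

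Λ = ln(σ/δ).

Two examples show what can be expected.

**Example 2.1.** Crossing many breakpoints need not spoil a forecast. Let P = Rⁿ₊ and F(x) = x, and center U at 0. Then x_a(q) = max{−q_a, 0}. The step δG changes the status of about nδ/σ constraints. The error in coordinate a is at most |G_a|, and it vanishes unless |q_a| ≤ δ|G_a|. Hence (1/n) E err_δ(q, G)² = O(δ/σ) for every n.

**Example 2.2.** A polyhedron with few inequalities can imitate a curved set. Put g(x) = x(1 − x) and D = { (x, y) | 0 ≤ y ≤ g(x) }. Let D_ν consist of the points (x, y) for which the following system is solvable:

$$0\le x_0=x\le 1,\qquad 0\le x_j\le\min\{2x_{j-1},\,2-2x_{j-1}\}\ \ (1\le j\le\nu),\qquad 0\le y\le\sum_{j=1}^{\nu}4^{-j}x_j.\tag{2.1}$$

This is the tent-map expansion of the parabola used by Yarotsky [2017]. The function s + g(s) increases on [0, 1], so 4g(x_{j−1}) ≥ x_j + g(x_j), with equality when x_j is at its upper bound. Summing these inequalities with weights 4^{−j} shows that D_ν ⊆ D and that every point of D is within 4^{−ν} of D_ν.

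For closed convex sets D′ and D″, put a = Π_{D′}z and b = Π_{D″}z. Adding the two projection inequalities gives

$$\|a-b\|^2\le\|z-a\|\,\mathrm{dist}(b,D')+\|z-b\|\,\mathrm{dist}(a,D'').\tag{2.2}$$

Thus the projections onto D_ν and D differ by O(2^{−ν}) on bounded sets.

The projection onto D is smooth near z̄ = (1/2, 3/4), and its Jacobian at z̄ is diag(1/2, 0). The Jacobian of the projection onto a polyhedron is almost everywhere an orthogonal projection matrix Π. Since 2Π − I is an isometry,

$$\|\Pi u-u/2\|=1/2\quad\text{for every unit vector }u.\tag{2.3}$$

Now take P = D_ν and F(x) = x, so that x(q) = Π_P(−q). Center U at −z̄, let σ be a small absolute constant, and put ν = ⌈3Λ⌉ with Λ large. Then 2^{−ν}/δ is small. By (2.3), for almost every q ∈ U, the difference quotient at s = δ in the direction (1, 0) differs from the derivative by at least 1/3. This discrepancy is 2-Lipschitz in the direction, so its mean square in the direction G is at least c.

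Each copy of D_ν uses two variables and O(Λ) inequalities. Take a product of as many copies as n and N permit, leave the other variables free, and rescale to obtain any σ. For n ≥ 2, Λ ≥ C and N ≥ CΛ, this gives a problem with at most N inequalities for which

$$\frac1n\sum_a \mathrm{err}_\delta(q,1_a)^2\ \ge\ c\min\Big\{1,\frac{N}{n\Lambda}\Big\},\qquad \frac1n E_G\,\mathrm{err}_\delta(q,G)^2\ \ge\ c\min\Big\{1,\frac{N}{n\Lambda}\Big\}\tag{2.4}$$

for almost every q ∈ U.

Under Assumptions 2.1 and 2.2, the next section proves three statements.

(i) For affine F, the Gaussian average is O((1 + N/n)/Λ) outside an exponentially small fraction of U.

(ii) For affine F, the mean square error in every unit direction is bounded by a single quadratic form of trace O((n + N)/Λ).

(iii) Both statements hold for mappings with Lipschitz Jacobians, with σ replaced by a smaller scale.

When N ≥ n, statements (i) and (ii) and the trivial bound match (2.4) up to a constant.

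## 3. Description of Method

We first reduce the forecast error to a distance. Subsection 3.1 estimates that distance for an arbitrary convex set, and Subsection 3.2 returns to the variational inequality. The reduction is stated for piecewise affine mappings, which are needed in Section 4.

**Lemma 3.1.** Suppose F is continuous, strongly monotone on P with modulus α, and affine on each of M convex sets that partition P. Then Rⁿ is partitioned into at most KM convex *cells*, on each of which x(·) is affine. If q is interior to its cell Z, as almost every q is, then

err_δ(q, h) ≤ 2 dist(q + δh, Z)/δ for any h.

**Proof.** For a face Φ, the cost vectors whose set of minimizers over P is exactly Φ form a convex set N_Φ. For each of the M pieces E, the set

{ (q, x) | x ∈ Φ ∩ E, F(x) + q ∈ N_Φ }

is convex. These sets partition the graph of x(·). Let the cells be their projections onto the q-space. A function with a convex graph is affine, which proves the first claim.

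Let q be interior to Z, and let J be the linear part of x(·) on Z. Then d(q, h) = Jh and ‖J‖ ≤ 1/α. The function y ↦ x(y) − x(q) − J(y − q) vanishes on Z and has Lipschitz constant 2/α. Its norm at q + sh is therefore at most (2/α) dist(q + sh, Z). Finally, dist(q + sh, Z) is convex in s and zero at s = 0, so

$$s\mapsto \mathrm{dist}(q+sh,Z)/s\ \text{ is nondecreasing for every } q\in Z.\tag{3.1}$$

This completes the proof. □

### 3.1. Distance of the perturbed data from a convex set

Let B be a measurable set of positive volume inside a ball of radius σ√n, and let X be uniform on B. For r > 0 define

$$Y_r=X+rG,\qquad \mu_r(y)=E[X\mid Y_r=y],\qquad S_r=\frac1{r^2}\,E\big[(Y_r-\mu_r(Y_r))(Y_r-\mu_r(Y_r))^T\big].$$

**Lemma 3.1.1.**

$$\int_\delta^\sigma \mathrm{tr}\,S_r\,\frac{dr}{r}\ \le\ 2n+\ln\frac{\sigma^n}{\mathrm{vol}\,B}.$$

**Proof.** Let p_r be the density of Y_r, and let Ent denote differential entropy. Differentiating the Gaussian kernel gives Tweedie's formula,

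∇ ln p_r(y) = (μ_r(y) − y)/r².

De Bruijn's identity (Stam [1959]) states that

(d/dr) Ent(Y_r) = r E‖∇ ln p_r(Y_r)‖².

The right side equals (tr S_r)/r, so the integral equals Ent(Y_σ) − Ent(Y_δ).

Adding independent noise does not decrease entropy, and hence Ent(Y_δ) ≥ Ent(X) = ln vol B. The second moment of Y_σ about the center of the ball is at most 2nσ². A Gaussian maximizes entropy for a given second moment, so

Ent(Y_σ) ≤ (n/2) ln(4πeσ²) ≤ n ln σ + 2n. □

The next lemma bounds the volume of the points that a random step carries far from a convex set.

**Lemma 3.1.2.** Let Z be convex and T > 0. Within any ball of radius σ√n, the points q ∈ Z satisfying

E_G dist(q + δG, Z)² > Tδ²

form a set of volume at most (e²σ)ⁿ(δ/σ)^T.

**Proof.** Let B be this set, and suppose that it has positive volume. Since X ∈ Z and Z is convex, μ_r(Y_r) belongs to the closure of Z. By (3.1), for every r ≥ δ,

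tr S_r ≥ E dist(X + rG, Z)²/r² ≥ E dist(X + δG, Z)²/δ² ≥ T.

Lemma 3.1.1 gives TΛ ≤ 2n + ln(σⁿ/vol B), which is the assertion. □

For fixed directions we use the following form of Talagrand's inequality (Bobkov and Ledoux [2000]; see also Otto and Villani [2000]). Suppose π is a Gaussian distribution with covariance r²I, conditioned on a convex body. Then every distribution π′ satisfies

$$W_2(\pi',\pi)^2\le 2r^2\,\mathrm{KL}(\pi'\,|\,\pi).\tag{3.1.1}$$

Here KL is relative entropy, and W₂² is the least mean square distance over all couplings.

**Lemma 3.1.3.** Suppose B is convex. Then there is a positive semidefinite matrix S_B with

tr S_B ≤ (3n + ln(σⁿ/vol B))/Λ

such that E dist(X + δh, B)² ≤ δ² hᵀS_B h for every unit vector h.

**Proof.** Fix r. Given Y_r = y, the law π_y of X is the Gaussian with mean y and covariance r²I, conditioned on B. The logarithm of the ratio of the densities of π_{y+v} and π_y at x is vᵀx/r² plus a constant. Writing Δ = μ_r(y + v) − μ_r(y), we obtain

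KL(π_{y+v} | π_y) + KL(π_y | π_{y+v}) = vᵀΔ/r².

Apply (3.1.1) in both orders and average. This yields a coupling (V, V′) of π_y and π_{y+v} with E‖V′ − V‖² ≤ vᵀΔ. Since V′ ∈ B,

E dist(V + v, B)² ≤ E‖V + v − V′‖² = ‖v‖² − 2vᵀΔ + E‖V′ − V‖² ≤ ‖v‖² − vᵀΔ.

Take v = δh and put ψ(y) = 1 − hᵀ∇μ_r(y)h. The last inequality becomes

$$E\big[\mathrm{dist}(X+\delta h,B)^2\mid Y_r=y\big]\le\delta\int_0^\delta\psi(y+sh)\,ds.\tag{3.1.2}$$

Differentiation gives ∇μ_r(y) = Cov(π_y)/r², so ψ ≤ 1. Since (3.1.2) holds for arbitrarily small δ, we also have ψ ≥ 0. The total variation distance between the laws of Y_r + sh and Y_r is at most s/r, because this is true conditionally on X. Therefore

E ψ(Y_r + sh) ≤ E ψ(Y_r) + δ/r for 0 ≤ s ≤ δ.

The vectors Y_r − μ_r(Y_r) and X − μ_r(Y_r) are uncorrelated, and their difference is rG. It follows that I = S_r + E ∇μ_r(Y_r), or E ψ(Y_r) = hᵀS_r h. Taking expectations in (3.1.2) now gives

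E dist(X + δh, B)² ≤ δ²(hᵀS_r h + δ/r).

The left side does not depend on r. Average over r ∈ [δ, σ] with the weight dr/(Λr). The inequality of the lemma then holds with

$$S_B=\frac1\Lambda\Big(I+\int_\delta^\sigma S_r\,\frac{dr}{r}\Big),$$

and Lemma 3.1.1 bounds the trace. □

### 3.2. Accuracy of the directional derivative

We can now prove the main result.

**Theorem 3.2.1.** Suppose Assumptions 2.1 and 2.2 hold and F is affine.

(a) For any λ ≥ 0, with probability at least 1 − e^{−λ} over q,

$$E_G\,\mathrm{err}_\delta(q,G)^2\le\frac{4(\ln K+2n+\lambda)}{\ln(\sigma/\delta)}.$$

(b) There is a positive semidefinite matrix S such that

$$E_q\,\mathrm{err}_\delta(q,h)^2\le h^TSh\ \text{ for every unit vector }h,\qquad \mathrm{tr}\,S\le\frac{4(\ln K+3n)}{\ln(\sigma/\delta)}.$$

**Proof.** (a) In the setting of Lemma 3.1, apply Lemma 3.1.2 to each cell. Within any ball of radius σ√n,

$$\mathrm{vol}\{\,q\mid E_G\,\mathrm{err}_\delta(q,G)^2>4T\,\}\le KM\,(e^2\sigma)^n(\delta/\sigma)^T.\tag{3.2.1}$$

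In the present case M = 1, and U lies in such a ball. Take T = (ln K + 2n + λ)/Λ and divide by σⁿ.

(b) Let p_Z be the probability that q lies in the cell Z. Conditionally on this event, q is uniform on the convex set Z ∩ U. The distance to Z is at most the distance to Z ∩ U. By Lemmas 3.1 and 3.1.3 we may take

S = 4 Σ p_Z S_{Z∩U},

summed over the cells with p_Z > 0. The trace bound follows from Σ p_Z ln(1/p_Z) ≤ ln K. □

**Corollary 3.2.1.** Under the same hypotheses, let η > 0 and j = 4(ln K + 3n)/(η²Λ). Then E_q err_δ(q, h)² ≤ η² for every unit vector h in a subspace of codimension at most j. The same inequality holds for all but at most j of the coordinate directions.

**Proof.** At most j eigenvalues of S, and at most j diagonal entries, exceed η². □

For nonlinear mappings the cells need not be convex. We treat the nonlinearity as a change in the data.

**Lemma 3.2.1.** Write F = F⁰ + R, where F⁰ is continuous and strongly monotone on P with modulus α. Let x⁰ and err⁰ refer to F⁰, and put Ψ(q) = q + R(x(q)). Suppose x⁰ is directionally differentiable at Ψ(q), and

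‖R(x(q + sh)) − R(x(q))‖ ≤ κs for 0 < s ≤ δ.

Then err_δ(q, h) ≤ err⁰_δ(Ψ(q), h) + 2κ.

**Proof.** The definition of Ψ gives x(·) = x⁰(Ψ(·)). Thus x(q + sh) is within κs/α of x⁰(Ψ(q) + sh). The two difference quotients differ by at most κ/α, and so do their limits. □

**Theorem 3.2.2.** Suppose Assumptions 2.1 and 2.2 hold and ∇F is Lipschitz continuous on P with constant H.

(a) Let δ < ρ = min{σ, α²/(H√n)}. For any λ ≥ 0, with probability at least 1 − e^{−λ},

E_G err_δ(q, G)² ≤ C(ln K + n + λ)/ln(ρ/δ).

(b) Let δ < ρ = min{σ, α²/(Hn²)}. Then E_q err_δ(q, h)² ≤ hᵀSh for every unit vector h, where S is positive semidefinite and

tr S ≤ C(ln K + n)/ln(ρ/δ).

**Proof.** See Appendix A. □

**Remarks.**

(i) The proof of Theorem 3.2.1 uses only that x(·) is Lipschitz and is affine on each of K convex sets partitioning Rⁿ. The theorem holds for every such mapping, with 1/α replaced by its Lipschitz constant.

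(ii) The step δG has length about δ√n. The restriction δ < α²/(H√n) in Theorem 3.2.2(a) is therefore the one that Taylor's estimate already requires when there are no constraints. We do not claim that the factor n² in part (b) is necessary.

## 4. Forecast errors for traffic equilibrium problems

We now apply these bounds to networks. Subsection 4.1 counts the faces of the set of link flows. Subsection 4.2 treats separable convex costs, for which the dependence on dimension in Theorem 3.2.2(a) can be removed.

### 4.1. Cost perturbation with fixed demands

Consider a directed network with m ≥ 2 links, k origins and fixed, feasible demands. Let P be the set of link flows f = f¹ + … + fᵏ, where fⁱ ≥ 0 satisfies the conservation equations for origin i. The link costs are F(f) + q, so a change in q represents a change in tolls or free-flow times. When the costs are positive, no flow circulates and the solution of VI(q) is the usual Wardrop equilibrium. Put

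γ = min{k, ln² m}.

**Lemma 4.1.1.** The polyhedron P satisfies ln K ≤ Cγm.

**Proof.** See Appendix B. □

**Theorem 4.1.1.** Suppose Assumptions 2.1 and 2.2 hold and the link costs are affine. They need not be separable or symmetric. Then

$$\frac1m\sum_a E_q\,\mathrm{err}_\delta(q,1_a)^2\le\frac{C\gamma}{\ln(\sigma/\delta)}.$$

With probability at least 1 − e^{−m}, the same bound holds for (1/m) E_G err_δ(q, G)².

**Proof.** Apply Theorem 3.2.1 with n = λ = m, and use Lemma 4.1.1. □

Thus a root mean square error η, averaged over links, is guaranteed for steps up to σ exp(−Cγ/η²). For a bounded number of origins this range is independent of the network. For fixed η and any number of origins, it is at worst inverse quasi-polynomial in m. Theorem 3.2.2 gives the corresponding statements for costs with Lipschitz Jacobians.

### 4.2. Separable convex link costs

**Theorem 4.2.1.** Suppose F_a(f) = φ_a(f_a), where each φ_a is convex and continuously differentiable with α ≤ φ_a′ ≤ β. Suppose Assumption 2.2 holds and Λ ≥ 1. Then, with probability at least 1 − e^{−m},

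$$\frac1m E_G\,\mathrm{err}_\delta(q,G)^2\le\frac{C\,(\gamma+\ln(\beta\Lambda/\alpha))}{\Lambda}.$$

**Proof.** Put η = 1/(2√Λ). Round each φ_a′ up to a multiple of ηα and integrate, obtaining a mapping F⁰. It is strongly monotone with modulus α. Since φ_a′ is nondecreasing, F⁰ is affine on each box of a partition into M ≤ (3β√Λ/α)^m boxes.

The remainder R = F − F⁰ has Lipschitz constant ηα. Hence Ψ differs from the identity by a mapping with Lipschitz constant η ≤ 1/2. It maps U into a ball of radius σ√m, and it shrinks volumes by a factor of at most 2^m.

Apply (3.2.1) to F⁰ with T = (ln K + ln M + 4m)/Λ. We find that E_G err⁰_δ(Ψ(q), G)² ≤ 4T, except with probability at most 2^m e^{−2m} ≤ e^{−m}. Lemma 3.2.1, with κ = η‖G‖, then gives

E_G err_δ(q, G)² ≤ 8T + 8η²m = 8T + 2m/Λ.

Lemma 4.1.1 completes the proof. □

## 5. Example

The behavior in Example 2.2 also occurs in a network in which every link has the cost q_a + f_a.

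**Theorem 5.1.** For every sufficiently large Λ there is an acyclic network with three O-D pairs and at most CΛ links, together with demands, a cube U of positive cost vectors and a unit vector u, with the following property. For the costs q_a + f_a and δ = σe^{−Λ}, almost every q ∈ U satisfies

err_δ(q, u) ≥ 1/3 and Σ_a err_δ(q, 1_a)² ≥ 1/9.

Copies of this network that share only their origins do not interact. Hence there are arbitrarily large networks with three origins whose average over links is at least c/Λ. The first bound of Theorem 4.1.1 is therefore sharp for three origins, and the exceptional directions of Corollary 3.2.1 do occur in traffic problems. The demands and free-flow times in the example may be very large compared with σ.

A *three-term system* in the variables w_1, …, w_r consists of relations w_i + w_j + w_l ≥ 0 or w_i + w_j + w_l = 0. The indices lie in {0, ±1, …, ±r} and may repeat, with the conventions w_0 = 0 and w_{−i} = −w_i.

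**Lemma 5.1.** Let W be the solution cone of a three-term system in which each variable occurs a bounded number of times. There are an acyclic network with three O-D pairs and m = Θ(r) links, linear maps E: Rʳ → Rᵐ and ω: Rᵐ → Rʳ, and a subspace 𝒩₀ ⊆ ker ω with the following properties.

(a) ωE = I, ‖E‖ = O(1), and every row of ω has norm 2.

(b) Put 𝒩 = 𝒩₀ + EW. For any bounded set of vectors z, one can choose demands and vectors q̄, f̄ so that q̄ + z > 0 and the equilibrium for the costs q̄ + z + f is f = f̄ + Π_𝒩 z − z.

**Proof.** See Appendix C. □

**Proof of Theorem 5.1.** Let ν = ⌈3Λ⌉. Homogenize (2.1) with a variable ρ and write w_j = 4^{−j}x_j, so that x takes the place of w_{j−1} when j = 1. The system becomes

0 ≤ x ≤ ρ, 0 ≤ 2w_j ≤ min{w_{j−1}, 4^{1−j}ρ − w_{j−1}}, 0 ≤ y ≤ w_1 + … + w_ν.

Introduce variables for the successive halves of ρ, for the differences 4^{1−j}ρ − w_{j−1}, and for the partial sums. This gives a three-term system with O(ν) variables, all of which lie in [0, ρ]. We call them the small variables.

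Next add the large variables 2ⁱ(ρ, x, y), for 1 ≤ i ≤ 2ν, by repeated doubling. The last triple p = 4^ν(ρ, x, y) ranges over the cone generated by {1} × D_ν. Each variable occurs a bounded number of times, so Lemma 5.1 applies, and m = Θ(Λ).

Write a solution as w′(p) + w″, separating the large and small variables. The first part is linear in p, and

‖w′(p)‖ ≤ 2‖p‖, ‖w″‖ ≤ C√m 4^{−ν}p_1.

Let Tp be the component of Ew′(p) orthogonal to 𝒩₀. Three rows of ω recover p from Tp. Hence ‖p‖/4 ≤ ‖Tp‖ ≤ C‖p‖.

Let 𝒟 be the cone generated by {1} × D, and put 𝒞 = 𝒩₀ + T𝒟. For a vector v in either 𝒩 or 𝒞, the corresponding p_1 is at most 2‖v‖. The preceding estimates and Example 2.2 show that v is within C√m 4^{−ν}‖v‖ of the other cone. By (2.2),

$$\|\Pi_{\mathcal N}z-\Pi_{\mathcal C}z\|\le Cm^{1/4}2^{-\nu}\|z\|.\tag{5.1}$$

Near b = T(1, 1/2, 1/4), the boundary of T𝒟 in the range of T is a smooth quadric surface with exactly one nonzero principal curvature κ > 0. Let u be the corresponding unit tangent vector. Let z̄ lie at distance 1/κ from b along the outer normal. Then Π_𝒞 is smooth near z̄, and its Jacobian J at z̄ satisfies Ju = u/2.

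Up to isometry, T𝒟 depends only on TᵀT, which lies in a fixed compact set of positive definite 3 × 3 matrices. Therefore ‖z̄‖ ≤ C, and the second derivatives of Π_𝒞 are bounded by C on a ball of radius c about z̄.

Let z range over the cube of side σ = m^{−2} centered at z̄, and let U be the corresponding cube of vectors q̄ + z. By (5.1) and the choice of ν, every unit vector h satisfies

‖(Π_𝒩(z + δh) − Π_𝒩 z)/δ − Jh‖ ≤ C(√m σ + m^{1/4}2^{−ν}/δ) ≤ Cm^{−3/2}.

For almost every z, the Jacobian of Π_𝒩 is an orthogonal projection Π. Lemma 5.1(b) then gives

err_δ(q̄ + z, h) ≥ ‖(Π − J)h‖ − Cm^{−3/2}.

By (2.3), ‖(Π − J)u‖ = 1/2. In particular, Σ_a ‖(Π − J)1_a‖² ≥ 1/4. Both assertions follow when m is large. □

## 6. Conclusions

For affine, strongly monotone variational inequalities with a uniformly random constant term, the average accuracy of sensitivity analysis is controlled by the number of faces of the feasible polyhedron. The mean square error decays like the reciprocal of ln(σ/δ), and this rate is attained by traffic networks with three origins. The bound does not involve the number of breakpoints crossed or the conditioning of the constraints. It extends to smooth nonlinear mappings at a smaller scale and, for Gaussian perturbations, to separable convex link costs with bounded slopes.

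We have not treated perturbations of the demands, or costs that are not strongly monotone. We also do not know whether the factor min{k, ln² m} in the traffic bound can be replaced by a constant.

## Appendix A: Proof of Theorem 3.2.2.

**Proof.** In this appendix Λ = ln(ρ/δ). If Λ < 3, both claims follow from err_δ(q, h) ≤ 2‖h‖. Otherwise divide U into equal cubes of side τ, where √(ρδ)/2 ≤ τ ≤ √(ρδ). Then ln(τ/δ) ≥ Λ/4. It suffices to prove the claims on each small cube and then average.

Let q₀ be the center of a small cube and x₀ = x(q₀). Let F⁰ be the linearization of F at x₀. The inequality vᵀ∇F(x)v ≥ α‖v‖² holds for v parallel to P and x in the relative interior of P. By continuity it holds at x₀, so F⁰ is strongly monotone on P with modulus α. The remainder satisfies

$$\|R(x)-R(x')\|\le H\max\{\|x-x_0\|,\|x'-x_0\|\}\,\|x-x'\|.\tag{A.1}$$

For q in the small cube, Lemma 3.2.1 therefore applies with κ = (H/α²)(τ√n/2 + δ‖h‖)‖h‖. In both cases H/α² ≤ 1/(ρ√n), and so

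$$\mathrm{err}_\delta(q,h)\le \mathrm{err}^0_\delta(\Psi(q),h)+e^{-\Lambda/2}\big(1+2\|h\|/\sqrt n\big)\|h\|.\tag{A.2}$$

The square of the last term has mean at most Cn/Λ when h = G. It is at most C/Λ when h is a unit vector.

By (A.1), the mapping Ψ − id has Lipschitz constant θ ≤ Hτ√n/(2α²) on the small cube, and it vanishes at q₀. Consequently Ψ(q) has density at most (1 − θ)^{−n}τ^{−n}.

(a) Here θ ≤ 1/2, and Ψ maps the small cube into a ball of radius τ√n. Apply (3.2.1) to F⁰, with τ in place of σ. The probability that E_G err⁰_δ(Ψ(q), G)² exceeds 4T is at most 2ⁿKe^{2n}e^{−TΛ/4}. Take T = 4(ln K + 3n + λ)/Λ and use (A.2).

(b) Here θ ≤ n^{−3/2}/2, so Ψ moves each point by at most τ/(4n). Its image lies in the concentric cube of side τ(1 + 1/(2n)). Relative to the uniform distribution on that cube, Ψ(q) has density at most

(1 − 1/(2n))^{−n}(1 + 1/(2n))ⁿ ≤ 4.

Let S⁰ be the matrix given by Theorem 3.2.1(b) for F⁰ on the larger cube. By (A.2), the matrix 8S⁰ + (C/Λ)I has the required properties. □

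## Appendix B: Proof of Lemma 4.1.1.

**Proof.** The description of P has km inequalities, so K ≤ 2^{km}. For the other bound we use a multiparameter form of the path-halving argument of Gusfield [1980]. After deleting isolated nodes, the network has at most 2m nodes.

Every nonempty face of P is the set of minimizers of a cost vector c with no negative cycle. By flow decomposition, the face is determined by the shortest O-D paths and the cycles of zero cost.

Let L(o, v) be the distance from o to v. Call a link a = (v, w) *tight for o* if L(o, v) + c_a = L(o, w) < ∞. A path from o is shortest exactly when all its links are tight for o. A cycle through o has zero cost under exactly the same condition. It is therefore enough to count the patterns of tight links.

Let L_j(v, w) be the least cost of a walk with at most 2^j links, allowing the empty walk. Then

L_{j+1}(v, w) = min_y { L_j(v, y) + L_j(y, w) },

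and L = L_J for J = ⌈log₂(2m)⌉.

We partition the cost vectors in stages. First fix the order of the numbers 0, c_1, …, c_m. Every finite L_0(v, w) is then a fixed linear form in c. On a class where all finite L_j are fixed linear forms, fix the signs of the differences between the terms in each of the above minima. This does the same for L_{j+1}. At the last stage, fix the signs that determine which links are tight.

There are J + 2 stages. Each splits a class according to the signs of at most (2m)⁴ linear forms. A family of M linear forms on Rᵐ has at most (2M + 1)^m sign patterns, by the standard count of the faces of a hyperplane arrangement. Hence

K ≤ (32m⁴ + 1)^{m(J+2)},

and ln K ≤ Cm ln² m. □

## Appendix C: Proof of Lemma 5.1.

**Proof.** The encoding is in the spirit of the representation of linear systems by three-way transportation problems (De Loera and Onn [2006]). First add to the system the trivial equations whose index triples are the permutations of (i, −i, 0), including (0, 0, 0).

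*The network.* The O-D pairs are (o_j, t_j), with j taken modulo 3. For each j and each index i there is a node (j, i), entered by links from o_j and o_{j+1}. For each relation s with index triple (i_1, i_2, i_3) there is a node s. It is entered from the three nodes (j, i_j) and has a link to each destination. Exactly six routes pass through s:

(s, j, +): o_j → (j, i_j) → s → t_j,

(s, j, −): o_{j+1} → (j, i_j) → s → t_{j+1}.

Call (s, 1, +) *marginal* if s is an inequality, and call all other routes *basic*. Let 𝒩 be the cone of link cost vectors for which the basic routes of each O-D pair have equal cost and its marginal routes cost at least as much. We show that 𝒩 has the stated form.

*From costs to solutions.* For a cost vector c, put

V_{j,i} = c(o_j, (j, i)) − c(o_{j+1}, (j, i)), v_{j,i} = V_{j,i} − V_{j,0}.

Define (ωc)_i = v_{1,i}. Each row of ω has four entries ±1, and hence norm 2.

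The sum Σ_j V_{j,i_j} is the total cost of the three routes (s, j, +) minus that of the three routes (s, j, −). Each O-D pair has one route of each kind through s. For c ∈ 𝒩, the sum is therefore the excess of the cost of (s, 1, +) over the basic cost of the first pair. The equation (0, 0, 0) shows that Σ_j v_{j,i_j} has the same value.

The other added equations give v_{j,i} = −v_{j′,−i} whenever j ≠ j′. Thus v_{j,i} is independent of j and odd in i. It follows that ωc ∈ W.

*From solutions to costs.* Define Ew as follows. The link from o_j to (j, i) costs w_i, and the link from o_{j+1} to (j, i) costs 0. For j = 1, 2, 3, respectively:

- the links from (j, i_j) to s cost 0, −w_{i_2} and −w_{i_2} − w_{i_3};
- the links from s to t_j cost w_{i_2} + w_{i_3}, 0 and w_{i_2}.

The route (s, 1, +) then costs w_{i_1} + w_{i_2} + w_{i_3}, and the other five routes through s cost 0. Hence EW ⊆ 𝒩. Also ωE = I. Each row and column of E has a bounded number of bounded entries, so ‖E‖ = O(1). This proves (a).

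Let 𝒩₀ be the subspace of vectors in ker ω for which all routes of each O-D pair have equal cost. For c ∈ 𝒩, the vectors c and Eωc give every marginal route the same excess. Therefore c − Eωc ∈ 𝒩₀, and 𝒩 = 𝒩₀ + EW.

*The equilibrium.* Place M units of flow on every basic route. This defines the demands and the link flow f̄. For a given z, put g = Π_𝒩 z − z. Then g belongs to the dual cone of 𝒩 and is orthogonal to Π_𝒩 z.

By Farkas' lemma, g results from a change in route flows that preserves the demands and is nonnegative on the marginal routes. By Carathéodory's theorem, this change can be chosen bounded, independently of M, as z ranges over a bounded set. For large M, the flow f = f̄ + g is therefore feasible.

Put q̄ = M′**1** − f̄, where **1** is the all-ones vector and M′ is large enough that q̄ + z > 0. Every route has three links, so ±**1** ∈ 𝒩 and **1**ᵀg = 0. The link costs at f are

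c = q̄ + z + f = Π_𝒩 z + M′**1** ∈ 𝒩.

Thus f̄ uses only shortest routes and minimizes cᵀy over y ∈ P. Since cᵀ(f − f̄) = cᵀg = 0, the flow f is also a minimizer. It is the equilibrium, which proves (b). □
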